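# At Most Half the Premium

Claude

*Autonomous unpublished manuscript*

### The Small-Radius Limit of the Regret-to-Premium Ratio under Transportation Recourse

**Abstract.** Sanabria (2026) screens a capacity plan by dividing its worst-case regret by its worst-case cost premium over a type-1 Wasserstein ball. We determine what this ratio converges to. The record consists of $N$ independent states with a continuous positive density on a box in $\mathbb R^n$. The cost is Lipschitz, semialgebraic and convex in the design, with a generic, nondegenerate interior optimum. The radius $\rho$ tends to zero, while $\log N/N$ and the spacings of the designs and of the adversary's destinations are $o(\sqrt\rho)$. In this regime worst-case regret is asymptotically linear in $\rho$, with a slope given by an eigenvalue equation on the kinks of the cost. No design improves on the sample-average design at that order. The limiting ratio is at most one. For transportation recourse with an absolute ground norm it is at most one half. For fleet sizing with a linear workload it equals one half, whatever the density and the prices. If the adversary may use only recorded states, the same limit holds when $N\rho^{n/2}/\log N\to\infty$, but the ratio tends to zero when $N\rho^{n/2}\to0$.

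## 1 Introduction

A planner who sizes a fleet works with a finite record and a finite list of candidate plans. Both stand in for something finer. Tomorrow's demand will not repeat a recorded day, and a ladder in steps of fifty vehicles could have been drawn in steps of five. A statistic computed from these lists may reflect the city, the cost model, or the coarseness of the lists.

Sanabria (2026) proposes such a statistic for deciding whether a robust model is worth solving. Let $\Omega$ be the worst-case regret of the sample-average (SAA) design over a Wasserstein ball, and let $\Pi$ be the largest increase in that design's expected cost over the same ball. Exposure is declared low when $\omega=\Omega/\Pi$ is at most $0.10$ and high when it is at least $0.25$. On finite instances the ratio vanishes below a threshold radius, need not be monotone, and can exceed one. The values reported for New York data are more orderly. All are below one half, the fleet-size values rise with the radius, and sizing scores well above positioning.

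We ask: *what does the ratio measure once the lists are fine?*

The answer comes from the states in which some capacity is just exhausted. Two designs a distance $\delta$ apart price capacity differently on a layer of such states, of thickness about $\delta$. Pushing the mass in this layer across it costs the adversary about $\delta^2$ and earns about $\delta^2$. The nominal disadvantage of the rival design is also about $\delta^2$. All three quantities balance at $\delta\approx\sqrt\rho$, which leaves a regret of the same order as the premium. We compute the constant.

### 1.1 Contributions

The limit results hold under the assumptions of Section 2.

- **A formula for the limit.** The slope of worst-case regret solves an eigenvalue equation of the size of the design vector (Theorem 2). Minimax regret has the same slope. The theorem applies to empirical laws and finite design sets.
- **A ceiling.** The limiting ratio is at most $1$. For transportation recourse with an absolute ground norm it is at most $1/2$, even when demands and travel times are both uncertain. Both constants are attained (Theorem 3).
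- **A transition for the relabelling adversary.** When mass may move only between recorded states, the limit changes at radii of order $N^{-2/n}$, up to a logarithm (Theorem 4).
- **Sizing versus positioning.** Fleet sizing with a linear workload always has limit $1/2$. In a network with crossing cost $\tau$, shortage penalty $p\ge2\tau$ and the $\ell_1$ ground norm, repositioning a fixed fleet has limit $\tau/(2p)$ (Section 4).

### 1.2 Related literature

*Regret at small radii.* The closest result is due to Fiechtner and Blanchet (2025). For Wasserstein order above one, a loss differentiable in the state and a unique optimizer, they show that minimax regret is $o(\rho)$. Under further smoothness they find its $\rho^2$ coefficient. Our use of two opposite comparators follows their opposing directions. For max-affine losses they give algorithms and relaxations, and they prove that evaluating type-1 regret is NP-hard. Nietert and Kuhn (2026) express the $\rho^2$ coefficient for least squares as an eigenvalue. The first-order term studied here is produced by kinks, which those expansions exclude. Besbes, Ma and Mouchtaki (2022) obtain the order $\Theta(\rho)$ for the newsvendor in the worst case over laws. We obtain the exact constant at each law with a continuous positive density. Sanabria (2026) supplies the ratio, the recourse model and the window between two fleet sizes, and bounds regret by twice a Lipschitz constant times $\rho$.

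*Sensitivity of worst-case cost.* First-order expansions of the premium are well understood (Gotoh, Kim and Lim 2020; Bartl et al. 2021; Gao, Chen and Kleywegt 2024). The appearance of a Lipschitz constant in our denominator belongs to that literature.

*Kinks and dual prices.* Writing the curvature of an expectation as a surface integral is a familiar device (Kim and Pollard 1990). Ziliaskopoulos, Vinel and Smith (2026) use it for regret in contextual linear optimization. Our ceiling of one half uses the lattice structure of optimal dual prices, an idea of Shapley and Shubik (1971).

## 2 The Model and Its Resolution

### 2.1 Costs, record and worst cases

Designs lie in a convex polytope $\mathcal Y\subset\mathbb R^m$ and states in a compact box $\Xi\subset\mathbb R^n$, both with nonempty interior. Transport is priced by a semialgebraic norm $\|\cdot\|$, such as a weighted $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. Its dual is $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm.

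**(A1)** The cost $C:\mathcal Y\times\Xi\to\mathbb R$ is Lipschitz, semialgebraic, and convex in the design.

The main instance is the *recourse model* $C(y,\xi)=F(y)+Q(y;d,t)$, where
$$
Q(y;d,t)=\min_{q,u\ge0}\Big\{\sum_{i,j}\ell_{ij}(t_{ij})q_{ij}+\sum_jp_ju_j:\ \sum_iq_{ij}+u_j=d_j,\ \ \sum_ja_{ij}(t_{ij})q_{ij}\le y_i\Big\}. \tag{1}
$$
Capacities $y$ and demands $d$ are nonnegative, and $p_j>0$. The functions $\ell_{ij}\ge0$ and $a_{ij}>0$ are affine and nondecreasing. The capacity cost $F$ is a convex polynomial, so opening charges are excluded. The state consists of all demands and any subset of the travel times, the others being constants. Linear programming duality gives
$$
Q=\max_{0\le\pi\le p}\Big\{\pi^\top d-\sum_iy_i\max_j\frac{(\pi_j-\ell_{ij})^+}{a_{ij}}\Big\},
$$
from which (A1) follows.

**(A2)** The recorded states $\xi_1,\xi_2,\dots$ are independent draws from a law $P$ with a continuous positive density $g$ on $\Xi$.

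Let $P_N$ be the empirical law, and put $c(y)=\mathbb E_PC(y,\xi)$ and $c_N(y)=\mathbb E_{P_N}C(y,\xi)$. The planner uses a closed design set $\mathcal Y_N\subseteq\mathcal Y$ and a closed destination set $\mathcal D_N\subseteq\Xi$ that contains the record. Either may be finite. Their *spacings* are
$$
h_N=\max_{y\in\mathcal Y}\operatorname{dist}(y,\mathcal Y_N),\qquad r_N=\max_{\xi\in\Xi}\operatorname{dist}(\xi,\mathcal D_N).
$$
Let $\mathcal U_N$ be the set of laws on $\mathcal D_N$ within type-1 Wasserstein distance $\rho_N>0$ of $P_N$, where $\rho_N$ is deterministic. With $\Delta_{y,z}=C(y,\cdot)-C(z,\cdot)$, define
$$
\Omega_N(y)=\max_{z\in\mathcal Y_N}\max_{P'\in\mathcal U_N}\mathbb E_{P'}\Delta_{y,z},\qquad
\Pi_N(y)=\max_{P'\in\mathcal U_N}\mathbb E_{P'}C(y,\xi)-c_N(y).
$$
The SAA design $\hat y_N$ is any minimizer of $c_N$ on $\mathcal Y_N$. Its ratio is $\omega_N=\Omega_N(\hat y_N)/\Pi_N(\hat y_N)$.

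### 2.2 Kinks

A state $\xi$ is a *kink* of an interior design $y$ if $C(\cdot,\xi)$ is not differentiable at $y$. In (1), these are the states in which the shadow prices of capacity are not unique.

A kink is *simple* if $\xi$ is interior and $C=\max(\psi_0,\psi_1)$ near $(y,\xi)$, where $\psi_0,\psi_1$ are $C^1$ functions that agree at $(y,\xi)$ and whose gradient jumps
$$
\alpha=\nabla_y(\psi_1-\psi_0),\qquad \beta=\nabla_\xi(\psi_1-\psi_0)
$$
satisfy $\beta\ne0$. Necessarily $\alpha\neq0$, and $C$ determines the pair $(\alpha,\beta)$ up to sign.

Let $L(y)$ be the Lipschitz constant of $C(y,\cdot)$ in the ground norm. An interior design $y$ is *regular* if $L(\cdot)$ is continuous at $y$ and the non-simple kinks of $y$ lie in a semialgebraic set of dimension at most $n-2$. For $n=1$ that set is empty.

**Lemma 1 (Regular designs are generic).** *Under (A1), the interior designs that are not regular lie in a semialgebraic set of dimension less than $m$.*

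**(A3)** The function $c$ has an interior minimizer $y^*$ and is $C^2$ near it, with $H=\nabla^2c(y^*)$ positive definite. The design $y^*$ is regular, and $L:=L(y^*)>0$.

## 3 The Limit of the Ratio

### 3.1 One fleet, one window

The mechanism is already visible with a single capacity.

**Example.** Let $C(V,\xi)=fV+p(\xi-V)^+$ with $0<f<p$. Center the ball at the uniform law on $[0,1]$ and allow all destinations. The nominal optimum is $V^*=1-f/p$. Put $x=\sqrt{2\rho}$ and suppose $x\le\min(V^*,1-V^*)$.

The budget suffices to sweep an interval of length $x$ to one of its endpoints. Against total cost, the adversary sweeps an interval above $V^*$ and earns $\Pi=px^2/2$. Against a comparator at distance $w\le x$, it sweeps the interval that ends at the comparator and contains $V^*$. This produces regret $pw(x-w)$, which is optimal (Appendix A.7). Hence
$$
\omega=2\max_w\ \frac wx\Big(1-\frac wx\Big), \tag{2}
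$$
where $w$ runs over the distances from $V^*$ to feasible fleets. On a ladder of step $h$ through $V^*$, the ratio is zero exactly when $\rho\le h^2/2$. On a continuum of fleets it is exactly $1/2$. The ladder is therefore fine or coarse according to how $h$ compares with $\sqrt\rho$.

### 3.2 The general formula

The simple kinks of $y^*$ form a $C^1$ hypersurface $\Gamma$. Let $\sigma$ be its surface measure, or counting measure if $n=1$. On $\Gamma$ define the *slope jump* $s$ and the matrix-valued *curvature measure* $\Lambda$ by
$$
s=\|\beta\|_*,\qquad d\Lambda=\frac{\alpha\alpha^\top}{|\beta|}\,g\,d\sigma .
$$
For $\lambda>0$ set
$$
M(\lambda)=\int_\Gamma\Big(\frac s\lambda-1\Big)^+d\Lambda,\qquad
\lambda^*=\inf\{\lambda>0:\ M(\lambda)\preceq H\}. \tag{3}
$$
If $\Gamma$ is empty, then $\lambda^*=0$. Otherwise $\lambda^*$ is the unique positive number at which the largest eigenvalue of $H^{-1}M(\lambda)$ equals one.

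**Theorem 2 (Limit of the ratio).** *Assume (A1)–(A3). Suppose $\rho_N\to0$ and, almost surely,*
$$
h_N+r_N+\frac{\log N}{N}=o(\sqrt{\rho_N}). \tag{4}
$$
*Then, almost surely,*
$$
\frac{\Omega_N(\hat y_N)}{\rho_N}\to\lambda^*,\qquad
\frac{\min_{y\in\mathcal Y_N}\Omega_N(y)}{\rho_N}\to\lambda^*,\qquad
\frac{\Pi_N(\hat y_N)}{\rho_N}\to L .
$$
*In particular, $\omega_N\to\omega_0:=\lambda^*/L$.*

To read (3), think of $\lambda$ as the price of transport. A comparator displaced by a small vector $v$ starts behind by $\frac12v^\top Hv$. By moving mass across the kinks whose slope jump exceeds the price, the adversary makes a net profit of $\frac12v^\top M(\lambda)v$. The slope of regret is the highest price at which some direction breaks even.

The second limit concerns the improvement available from a regret-robust solve. That improvement is $o(\rho_N)$, however large the ratio is.

### 3.3 The ceiling

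A norm is *absolute* if it depends only on the absolute values of the coordinates. Weighted $\ell_q$ norms are absolute.

**Theorem 3 (At most half the premium).** *Assume (A1)–(A3).*

1. *In general, $\lambda^*\le\frac12\sup_\Gamma s\le L$, where an empty supremum is zero. Thus $\omega_0\le1$.*
2. *In the recourse model (1) with an absolute ground norm, $s\le L$ on $\Gamma$. Thus $\omega_0\le\frac12$.*

*Both bounds on $\omega_0$ are attained.*

Part 1 holds because a kink that rewards the adversary also adds curvature to the nominal cost, and the comparator pays for that curvature. Part 2 holds because, in a transportation network, crossing a capacity kink moves the marginal costs of all demands and all travel times in the same direction. These marginal costs are nonnegative, so their jump cannot exceed their level.

The ceiling is asymptotic. The three-state, two-design example of Sanabria (2026) has ratio $0.63$.

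### 3.4 When the adversary can only relabel

In that paper's fleet experiments, the destinations are the recorded states. The adversary in Theorem 2 needs moves of length about $\sqrt\rho$, and a record in high dimension offers few of them.

**Theorem 4 (Dense and sparse records).** *Assume (A1)–(A3), and let $\mathcal D_N=\{\xi_1,\dots,\xi_N\}$. Suppose $\rho_N\to0$ and $h_N+\log N/N=o(\sqrt{\rho_N})$.*

1. *If $N\rho_N^{n/2}/\log N\to\infty$, then $\omega_N\to\omega_0$ almost surely.*
2. *If $N\rho_N^{n/2}\to0$, then $\omega_N\to0$ in probability.*

The second range of radii is nonempty for every $n\ge2$. In that range the premium keeps its slope $L$, because it can be earned by moving a little mass a long way. Regret loses its first-order term. At the same radii and with the same record, allowing every destination in $\Xi$ restores the limit $\omega_0$.

## 4 Sizing and Positioning, Revisited

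We first take the aggregate model, in which a state requires $R(\xi)$ units of capacity.

**Corollary 5 (Fleet size).** *Let $C(V,\xi)=fV+p(R(\xi)-V)^+$ with $0<f<p$. Assume (A2), and suppose the $(1-f/p)$-quantile $V^*$ of $R$ is interior to $\mathcal Y$.*

1. *If $R$ is linear and nonconstant, then (A3) holds and $\omega_0=\frac12$.*
2. *If $R$ is a polynomial with nonvanishing gradient on $\Xi$ and (A3) holds, then*
$$
\omega_0=\frac{x}{\sup_{R>V^*}\|\nabla R\|_*},\qquad\text{where}\quad x=\mathbb E\big[(\|\nabla R\|_*-x)^+\,\big|\,R=V^*\big].
$$
*The conditional law is the one proportional to $g\,d\sigma/|\nabla R|$.*

Part 2 covers workloads $\sum_jd_jt_j$ with positive travel times. Part 1 says that, under (4), the screening test on a linear workload eventually reports high exposure for every admissible demand law.

Next consider $m\ge2$ regions, each with its own post. Take $a_{ij}=1$, free local service, crossing cost $\tau>0$, a common penalty $p\ge2\tau$, and linear $F$. The state is the demand vector and the ground norm is $\ell_1$. Then
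$$
Q(y;d)=\tau\sum_i(d_i-y_i)^++(p-\tau)\Big(\sum_id_i-\sum_iy_i\Big)^+. \tag{5}
$$

**Proposition 6 (A network with a common crossing cost).** *Assume (A2). In each case below, suppose the optimum $y^*$ is interior to the design polytope and each $y_i^*$ is interior to the range of $d_i$.*

1. ***Fixed fleet.*** *If $\sum_iy_i$ is fixed, so that designs have $m-1$ coordinates, then $\omega_0=\tau/(2p)$.*
2. ***Free fleet.*** *Let $g_i$ be the density of $d_i$ at $y_i^*$, and let $g_+$ be the density of $\sum_id_i$ at $\sum_iy_i^*$. Put $b=\frac{p-\tau}{\tau}\,g_+\sum_ig_i^{-1}$ and $\theta=b/(1+b)$. Then*
$$
\omega_0=\frac1p\max\Big\{\frac{\theta(p-\tau)}{1+\theta},\ \frac{\theta(p-\tau)+(1-\theta)\tau}{2}\Big\}.
$$

For instance, if $p=20\tau$ and $g_+\sum_ig_i^{-1}\ge1$, the fixed-fleet limit is $0.025$ and the free-fleet limit exceeds $0.46$. Repositioning moves only the kinks that carry the crossing cost. Resizing also moves the kink that carries the shortage penalty.

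## 5 Concluding Remarks

Three points follow for instances that meet our assumptions.

1. **Compare the ratio with its ceiling.** Under transportation recourse, a value near one half is the largest that the limit allows. It can arise from the form of the cost alone.

2. **A high ratio need not signal a useful hedge.** At small radii and fine resolution, the SAA design already attains minimax regret to first order. The adversary can answer a move in either direction with a comparator on the other side.

3. **Check the resolution before accepting a low ratio.** A coarse ladder or a sparse record can remove the moves that create regret. The relevant comparison is between their spacings and $\sqrt\rho$.

These conclusions agree qualitatively with the New York values in Sanabria (2026), but they are limit statements and certify nothing about a serially dependent record of 150 states. We have not treated opening charges, boundary optima, rates of convergence, or the radii between the two cases of Theorem 4.

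## Appendix A. Proofs

We write $Pu$ for $\mathbb E_Pu$. The constant $\kappa$ may change from line to line. It depends only on the instance and on parameters declared fixed. We use three standard tools.

*Semialgebraic sets* (Bochnak, Coste and Roy 1998; van den Dries 1998).

- The frontier $\bar A\setminus A$ of a nonempty set has smaller dimension than $A$.
- Sets and functions are smooth outside subsets of smaller dimension.
- The critical values of a smooth semialgebraic map into $\mathbb R^m$ form a set of dimension less than $m$.
- If $A\subset\mathbb R^m\times\mathbb R^n$ has dimension at most $m+j$, its fibers have dimension at most $j$ outside a subset of $\mathbb R^m$ of dimension less than $m$.
- A semialgebraic family of sets has finite VC dimension. Within a family, subsets of the line have a bounded number of components, and functions of one variable have a bounded number of monotone pieces.

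*Relative deviations* (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1). Take a VC class and $N'\le N$ independent draws from $P$, with $N\ge2$. With probability at least $1-N^{-2}$, every set $A$ in the class satisfies
$$
\big|\#\{i:\xi_i\in A\}-N'P(A)\big|\le\kappa\big(\sqrt{NP(A)\log N}+\log N\big), \tag{6}
$$
where $\kappa$ depends only on the VC dimension.

*Duality* (Gao and Kleywegt 2023). For $\Delta=\Delta_{y,z}$ and $\lambda\geq0$, define the adversary's *profit*
$$
e^\lambda_{y,z}(\xi)=\max_{\xi'\in\Xi}\{\Delta(\xi')-\Delta(\xi)-\lambda\|\xi'-\xi\|\}.
$$
Define $\tilde e^\lambda_{y,z}$ in the same way with $\xi'\in\mathcal D_N$. Then
$$
\max_{P'\in\mathcal U_N}\mathbb E_{P'}\Delta=\inf_{\lambda\ge0}\big\{\lambda\rho_N+P_N\Delta+P_N\tilde e^\lambda_{y,z}\big\}. \tag{7}
$$

### A.1 Lemma 1

Put $k=m+n$. Let $W$ be the set of interior points of $\mathcal Y\times\Xi$ that have no neighborhood on which $C$ is $C^1$. Then $\dim W\le k-1$. The graph of $\nabla C$ off $W$ has dimension $k$, so its frontier has dimension at most $k-1$. The points of $W$ at which $\nabla C$ has infinitely many limit values therefore form a set of dimension at most $k-2$. Choose a closed semialgebraic set $W_0$ of dimension at most $k-2$ that contains these points and for which $W\setminus W_0$ is a smooth hypersurface or empty.

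At a point of $W\setminus W_0$, the limit values of $\nabla C$ from one side form a connected set, because $\nabla C$ is bounded and continuous on that side. This set is finite, so it is a single point. Thus $C$ is $C^1$ up to the hypersurface from each side. After flattening the hypersurface and reflecting, the two restrictions extend locally to $C^1$ functions $\psi_0,\psi_1$.

At a kink their $y$-gradients differ. Hence $\psi_1-\psi_0$ changes sign across $W$, and convexity in $y$ forces $C=\max(\psi_0,\psi_1)$. The vector $(\alpha,\beta)$ is normal to $W$. So $\beta=0$ only at critical points of the projection $W\setminus W_0\to\mathbb R^m$. Exclude the critical values.

Let $W_1$ be the set of pairs $(y,\xi)$ in which $\xi\in\partial\Xi$ is a kink of $y$. A convex function is differentiable almost everywhere, so $\dim W_1\le(m-1)+(n-1)$. Exclude the designs over which $W_0\cup W_1$ has a fiber of dimension above $n-2$. Finally, exclude the discontinuities of the semialgebraic function $L(\cdot)$. Each excluded set has dimension less than $m$, and every remaining interior design is regular. ∎

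### A.2 The adversary's profit under $P$

Fix $\lambda>0$ and $B<\infty$, and let $|z-y|\le B\delta$. Then $|\Delta_{y,z}|\le\kappa\delta$. Hence $e=e^\lambda_{y,z}$ satisfies $0\le e\le\kappa\delta$, and only moves of length at most $\kappa\delta$ matter in its definition.

**Lemma 7 (Profit is confined to a thin set).** *For every axis-parallel cube $S$ of side $\eta\ge\delta$,*
$$
\operatorname{vol}(\{e>0\}\cap S)\le\kappa\delta\eta^{n-1}.
$$
*The same holds for the neighborhood of $\{e>0\}$ whose width is any fixed multiple of $\delta$.*

*Proof.* Let $E$ be the set of interior points at which $\Delta$ is differentiable and $\|\nabla\Delta\|_*>\lambda$. If $e(\xi)>0$, then $\Delta$ is not $\lambda$-Lipschitz on the convex set of states within $\kappa\delta$ of $\xi$. That set therefore meets $E$. It suffices to bound the volume of the $\kappa\delta$-neighborhood of $E\cap S'$, where $S'$ is $S$ enlarged by $\kappa\delta$.

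On each axis-parallel line, $\Delta$ has a bounded number of monotone pieces, so its variation is at most $\kappa\delta$. Integrating over lines gives $\int_{S'\cap\Xi}\|\nabla\Delta\|_*\le\kappa\delta\eta^{n-1}$. Markov's inequality gives the same bound for $\operatorname{vol}(E\cap S')$.

Now thicken $E\cap S'$ by $[-\kappa\delta,\kappa\delta]$, one coordinate at a time. At each step the set belongs to a fixed semialgebraic family, so it meets each line in a bounded number of intervals. Each step therefore adds volume at most $\kappa\delta\eta^{n-1}$. ∎

The local calculation is one-dimensional. For the ramp $\chi_J(r)=r^+-(r+J)^+$, put
$$
\mathcal E(r;J,s)=\sup_{r'}\Big\{\chi_J(r')-\chi_J(r)-\frac\lambda s|r'-r|\Big\}.
$$
If $s\le\lambda$, this is zero. If $s>\lambda$, it is zero on the upper flat part of the ramp. At distance $x$ from that part it equals $(\min(x,|J|)-\lambda x/s)^+$. Integration gives
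$$
\int_{\mathbb R}\mathcal E(r;J,s)\,dr=\frac{J^2}{2}\Big(\frac s\lambda-1\Big)^+. \tag{8}
$$

**Lemma 8 (Limit of the profit).** *Let $y_k\to y^*$, $\delta_k\downarrow0$ and $v_k\to v$, and put $z_k=y_k+\delta_kv_k$. Then*
$$
\delta_k^{-2}\,Pe^\lambda_{y_k,z_k}\to\tfrac12v^\top M(\lambda)v .
$$
*Moreover, $\Lambda(\Gamma)\preceq H$ and $s\le2L$ on $\Gamma$.*

*Proof.* Write $e_k$ and $\Delta_k$ for the profit and the differential. By Lemma 7, the measures $\nu_k=\delta_k^{-2}e_k\,d\xi$ give mass at most $\kappa\eta^{n-1}$ to cubes of side $\eta\ge\delta_k$. Let $\nu$ be a weak subsequential limit on $\Xi$. It obeys the same bound on all open cubes, so it vanishes on sets of zero $(n-1)$-dimensional Hausdorff measure.

The kink set $K$ of $y^*$ is semialgebraic and has dimension at most $n-1$. Choose a closed semialgebraic set $T$ of dimension at most $n-2$ that contains $\bar K\setminus K$ and the non-simple kinks. Then $\nu(T)=0$, and $K\cup T$ is closed. We identify $\nu$ near every other point.

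*Away from kinks.* A point outside $K\cup T$ has a compact neighborhood in $\Xi$ that contains no kink. The subdifferential $\partial_yC$ is locally bounded and has a closed graph. So on this neighborhood $\Delta_k/\delta_k$ converges uniformly to the continuous function $-\nabla_yC(y^*,\cdot)^\top v$. Hence $e_k=o(\delta_k)$ uniformly on a smaller neighborhood. Since $\operatorname{vol}\{e_k>0\}=O(\delta_k)$, the measure $\nu$ vanishes there.

*Near a simple kink.* Write $C=\psi_0+\varphi^+$ with $\varphi=\psi_1-\psi_0$. Evaluate gradients at $(y^*,\xi)$, and put $r=\varphi(y_k,\xi)/\delta_k$ and $J=\alpha^\top v$. Uniformly for $\xi$ in a small neighborhood and for bounded $w$,
$$
\Delta_k(\xi+\delta_kw)/\delta_k=-\nabla_y\psi_0^\top v+\chi_J(r+\beta^\top w)+o(1).
$$
The least value of $\|w\|$ subject to $\beta^\top w=r'-r$ is $|r'-r|/s$. Therefore
$$
e_k(\xi)/\delta_k=\mathcal E(r;J,s)+o(1)
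$$
uniformly. The function $\mathcal E$ vanishes outside a bounded range of $r$. So both $e_k$ and $\mathcal E$ vanish outside a set of states of volume $O(\delta_k)$, and the error contributes $o(1)$ to $\nu_k$.

Since $\beta\ne0$, we may replace one coordinate of $\xi$ by $\varphi(y_k,\xi)=\delta_kr$. These changes of variables converge in $C^1$. Dominated convergence and (8) show that, locally,
$$
\nu=\frac12(\alpha^\top v)^2\Big(\frac s\lambda-1\Big)^+\frac{\sigma}{|\beta|}.
$$
This determines $\nu$ independently of the subsequence. Integrating the continuous function $g$ proves the limit.

*Curvature.* The second difference $C(y^*+\delta v,\xi)+C(y^*-\delta v,\xi)-2C(y^*,\xi)$ is nonnegative, and its mean is $\delta^2(v^\top Hv+o(1))$. Near a simple kink it equals $\delta[(|J|-|r|)^++o(1)]$, where now $r=\varphi(y^*,\xi)/\delta$. Also $\int(|J|-|r|)^+dr=J^2$. Keep only the contribution of a bounded range of $r$ over a compact subset $\Gamma'\subset\Gamma$, and use a partition of unity and the same change of variables. This gives $v^\top Hv\ge v^\top\Lambda(\Gamma')v$. Let $\Gamma'$ increase to $\Gamma$.

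Finally, since $\beta\neq0$, each $\psi_i(y^*,\cdot)$ equals $C(y^*,\cdot)$ on an open set adjacent to the kink. So
$$
\|\nabla_\xi\psi_i\|_*\le L\qquad(i=0,1), \tag{9}
$$
and $s\le2L$. ∎

It follows that $M$ is finite and continuous on $(0,\infty)$ and vanishes for $\lambda\ge2L$. The matrix $\lambda M(\lambda)=\int(s-\lambda)^+d\Lambda$ is nonincreasing in $\lambda$, and it has a nonzero limit at $0$ when $\Gamma\ne\emptyset$. These facts justify the description of $\lambda^*$ after (3).

### A.3 From $P$ to the record

From here on $\delta=\sqrt{\rho_N}$. This subsection uses only $\rho_N\to0$ and $h_N+\varepsilon_N=o(\delta)$, where $\varepsilon_N=\log N/N$.

Apply (6) and the Borel–Cantelli lemma to the superlevel sets of a semialgebraic family of functions. Integrate over levels and use the Cauchy–Schwarz inequality. Almost surely for large $N$, every member $u$ with $0\le u\le\kappa\delta$ and $Pu\le\kappa\delta^2$ satisfies
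$$
|P_Nu-Pu|\le\kappa\big(\delta^{3/2}\varepsilon_N^{1/2}+\delta\varepsilon_N\big)=o(\delta^2). \tag{10}
$$
The profits form such a family, with parameters $(y,z,\lambda)$. By Lemma 7, for fixed $\lambda$ and $B$, the bound (10) applies to $e^\lambda_{y,z}$ whenever $|z-y|\le B\delta$. For these profits (6) also gives $P_N(e>0)=O(\delta)$.

**Lemma 9 (Empirical curvature).** *Let $x_N$ minimize $c_N$ over all of $\mathcal Y$. Almost surely, $x_N\to y^*$ and, uniformly over bounded $v$,*
$$
c_N(x_N+\delta v)-c_N(x_N)=\delta^2\big(\tfrac12v^\top Hv+o(1)\big). \tag{11}
$$

*Proof.* The equi-Lipschitz functions $c_N$ converge uniformly to $c$, whose minimizer is unique. So $x_N\to y^*$.

Let $G(y,\xi)$ be the subgradient of $C(\cdot,\xi)$ at $y$ of least Euclidean norm. It is semialgebraic. Its mean is a subgradient of $c$, so it equals $\nabla c(y)$ near $y^*$. The remainder
$$
u=C(x_N+\delta v,\cdot)-C(x_N,\cdot)-\delta\,G(x_N,\cdot)^\top v
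$$
belongs to a semialgebraic family and satisfies $0\le u\le\kappa\delta$. By (A3), $Pu=\delta^2(\frac12v^\top Hv+o(1))$. Thus (10) gives (11) with the extra term $\delta\gamma_N^\top v$ on the right, where $\gamma_N=P_NG(x_N,\cdot)$.

The left side of (11) is nonnegative. When $\gamma_N\ne0$, take $v=-\epsilon\gamma_N/|\gamma_N|$. This shows that $\limsup|\gamma_N|/\delta\le\kappa\epsilon$ for every $\epsilon>0$. The extra term is therefore $o(\delta^2)$. ∎

By (11) and convexity, a design whose empirical cost is within $\kappa\delta^2$ of $c_N(x_N)$ eventually lies within a deterministic multiple of $\delta$ of $x_N$. If the excess cost is $o(\delta^2)$, the distance is $o(\delta)$. Since $h_N=o(\delta)$, it follows that
$$
\hat y_N=x_N+o(\delta).
$$
For every $P'\in\mathcal U_N$ we have $\mathbb E_{P'}\Delta_{y,z}\le c_N(y)-c_N(z)+\kappa\rho_N$. This has two consequences.

- **(a)** A maximizing comparator $z_N$ for $\hat y_N$ has $c_N(z_N)\le c_N(\hat y_N)+\kappa\delta^2$, because regret is nonnegative. So $z_N=x_N+O(\delta)$.
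- **(b)** A minimizer $y_N$ of $\Omega_N$ has $c_N(y_N)-c_N(\hat y_N)\le\Omega_N(y_N)\le\Omega_N(\hat y_N)\le\kappa\delta^2$. So $y_N=x_N+O(\delta)$.

*The premium.* We have $\Pi_N(\hat y_N)\le L(\hat y_N)\rho_N$, and $L(\hat y_N)\to L$ by regularity.

For the reverse bound, fix $\epsilon>0$ and choose states with $C(y^*,\xi')-C(y^*,\xi)>(L-\epsilon)\|\xi'-\xi\|$. The inequality persists for designs near $y^*$ and for states in separated neighborhoods $U\ni\xi$ and $U'\ni\xi'$. Eventually $P_N(U)\ge P(U)/2>0$ and $U'$ contains a recorded state. Moving a fraction of the mass in $U$ to that state spends the whole budget and earns at least $(L-\epsilon)\rho_N$. Hence, almost surely,
$$
\Pi_N(\hat y_N)/\rho_N\to L. \tag{12}
$$

### A.4 Theorem 2

Work on the almost sure event of A.3. Along a subsequence, suppose that $y_N=x_N+\delta u_N$ and $z_N=y_N+\delta v_N$, with $u_N\to u$ and $v_N\to v$. Fix $\lambda>0$.

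Round the best destination to a nearest point of $\mathcal D_N$. At recorded states this gives
$$
0\le e-\tilde e\le\kappa r_N\mathbf 1\{e>0\}.
$$
So $P_N(e-\tilde e)=O(r_N\delta)=o(\delta^2)$. Let $D_N(\lambda)$ be the expression in braces in (7), divided by $\rho_N$. Lemma 8, (10) and (11) give
$$
D_N(\lambda)\to D(\lambda):=\lambda+\tfrac12v^\top\big(M(\lambda)-H\big)v-u^\top Hv. \tag{13}
$$

*Upper bound.* Take $y_N=\hat y_N$, so that $u=0$, and let $z_N$ be a maximizing comparator. By (a), every subsequence has a further subsequence on which $v_N$ converges. For $\lambda>\lambda^*$ we have $M(\lambda)\preceq H$, and so $D(\lambda)\le\lambda$. Therefore $\limsup\Omega_N(\hat y_N)/\rho_N\le\lambda^*$.

*Lower bound.* There is nothing to prove if $\lambda^*=0$. Otherwise let $y_N$ minimize $\Omega_N$. By (b), every subsequence has a further subsequence on which $u_N\to u$.

Choose $v\ne0$ with $v^\top M(\lambda^*)v=v^\top Hv$, and put $\Theta(\lambda)=\frac12v^\top M(\lambda)v$. The function $\Theta$ is convex, $\Theta(\lambda^*)>0$, and $\lambda\Theta(\lambda)$ is nonincreasing. So its subgradients at $\lambda^*$ are negative. Rescale $v$ so that $-1$ is one of them, and choose the sign of $v$ so that $u^\top Hv\le0$. Let $z_N$ be a point of $\mathcal Y_N$ nearest to $y_N+\delta v$. Then $v_N\to v$, and for every $\lambda>0$,
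$$
D(\lambda)\ge\lambda+\Theta(\lambda)-\Theta(\lambda^*)\ge\lambda^*.
$$
The functions $D_N$ are convex on $[0,\infty)$, so the convergence in (13) is uniform on compact subsets of $(0,\infty)$. The limit $D$ tends to infinity at $0$ and at $\infty$. By convexity, the infima of $D_N$ are eventually attained in one fixed compact subset, and $\inf D_N\to\inf D\ge\lambda^*$. By (7), $\liminf\min_y\Omega_N(y)/\rho_N\ge\lambda^*$.

Since $\min_y\Omega_N(y)\le\Omega_N(\hat y_N)$, the two bounds prove the first two limits. The third is (12). ∎

### A.5 Theorem 3

*Part 1.* We may assume $\Gamma\neq\emptyset$. At $\lambda=\frac12\sup_\Gamma s$ the integrand in (3) is at most one. By Lemma 8, $M(\lambda)\preceq\Lambda(\Gamma)\preceq H$ and $\sup_\Gamma s\le2L$.

*Part 2.* At a simple kink, subtract $F$ and write $Q=\max(\psi_0,\psi_1)$. Put $\pi^k=\nabla_d\psi_k$ and $\mu^k=-\nabla_y\psi_k$. For fixed $t$, the dual of (1) is
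$$
\max\{\pi^\top d-\mu^\top y:\ \pi_j\le p_j,\ \ \pi_j-a_{ij}\mu_i\le\ell_{ij},\ \ \mu\ge0\}.
$$
A pair $(\pi,\mu)$ is optimal exactly when $(\pi,-\mu)$ is a subgradient of $Q$ in $(d,y)$. The optimal set is therefore the segment from $(\pi^0,\mu^0)$ to $(\pi^1,\mu^1)$.

The feasible set is closed under componentwise maximum and minimum. The maximum and minimum of two points have the same sum as the points, so the optimal set is closed under these operations too. A segment contains the componentwise maximum of its endpoints only if the endpoints are comparable. Label them so that $(\pi^0,\mu^0)\le(\pi^1,\mu^1)$. Also $\pi^0\ge0$, because raising a negative $\pi_j$ to zero preserves feasibility and improves the objective when $d_j>0$.

Now let $t_{ij}$ be a state coordinate, and fix an optimal flow $q$. Change $t_{ij}$ by $\epsilon$ and $y_i$ by $a_{ij}'q_{ij}\epsilon$. The flow remains feasible, and its cost changes by $\ell_{ij}'q_{ij}\epsilon$. Since $\psi_k\le Q$ with equality at $\epsilon=0$, the change in $\psi_k$ is at most $\ell_{ij}'q_{ij}\epsilon$ for small $\epsilon$ of either sign. Differentiating gives
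$$
\frac{\partial\psi_k}{\partial t_{ij}}=(\ell_{ij}'+a_{ij}'\mu_i^k)\,q_{ij}\qquad(k=0,1),
$$
with the same $q$ for both pieces.

Consequently $0\le\nabla_\xi\psi_0\le\nabla_\xi\psi_1$ componentwise, and so $0\le\beta\le\nabla_\xi\psi_1$. The dual of an absolute norm is absolute, hence monotone on the nonnegative orthant. By (9), $s\le\|\nabla_\xi\psi_1\|_*\le L$. Part 1 now gives $\lambda^*\le L/2$.

*Attainment.* For $C(y,\xi)=|\xi-y|$ on an interval, $s=2$, $\Lambda(\Gamma)=H$ and $L=1$, so $\omega_0=1$. Model (1) with one post, one region, $a=1$, $\ell=0$ and $F(y)=fy$ falls under Corollary 5(1), so it has $\omega_0=\frac12$. ∎

### A.6 Theorem 4

*Part 1.* The density is bounded below on a box. A union bound over a grid of cells gives $r_N=O((\log N/N)^{1/n})$ almost surely. So (4) holds, and Theorem 2 applies.

*Part 2.* By (12), it suffices to show that $\Omega_N(\hat y_N)/\rho_N\to0$ in probability. Fix $\lambda>0$. By (a), there is a deterministic $B$ such that a maximizing comparator eventually lies within $B\delta$ of $\hat y_N$.

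Let $\mathcal A$ be the class of sets $\{e^\lambda_{y,z}>0\}$ with $|z-y|\le B\delta$. Let $\kappa_0\delta$ bound the length of a profitable move. Call an observation *crowded* if another observation lies within $\kappa_0\delta$ of it. Let $X$ be the largest number of crowded observations in one set of $\mathcal A$.

The restricted profit $\tilde e(\xi_i)$ is at most $\kappa\delta$. It is zero unless $\xi_i$ is crowded and $e(\xi_i)>0$. Since $P_N\Delta_{\hat y_N,z}\le0$ for $z\in\mathcal Y_N$, (7) gives, eventually,
$$
\Omega_N(\hat y_N)/\rho_N\le\lambda+\kappa X/(N\delta). \tag{14}
$$

Color the observations red or blue by independent fair coins. Let $U$ be the union of the balls of radius $\kappa_0\delta$ around the blue ones, and put
$$
Z=\max_{A\in\mathcal A}\#\{\text{red observations in }A\cap U\}.
$$
Given the record, a crowded observation is red and lies in $U$ with probability at least $1/4$. So $\mathbb EX\le4\,\mathbb EZ$.

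Condition on the colors and on the blue observations. The red observations are still independent with law $P$, and intersecting with the fixed set $U$ does not increase VC dimension. By (6), the conditional mean of $Z$ is at most
$$
\kappa\big(N\sup_{A\in\mathcal A}P(A\cap U)+\log N\big).
$$
Let $A^+$ be the closed $\kappa_0\delta$-neighborhood of $A$. Then $P(A\cap U)\le\kappa\delta^n\,\#\{j:\xi_j\in A^+\}$. The sets $A^+$ lie in a semialgebraic family, and $P(A^+)\le\kappa\delta$ by Lemma 7. A second use of (6) gives
$$
\mathbb E\max_{A\in\mathcal A}\#\{j:\xi_j\in A^+\}\le\kappa(N\delta+\log N).
$$
Therefore
$$
\mathbb EX\le\kappa\big(N\delta^n(N\delta+\log N)+\log N\big)=o(N\delta).
$$
The last term of (14) tends to zero in probability, and $\lambda$ was arbitrary. ∎

### A.7 The example and the results of Section 4

*Formula (2).* A comparator at distance $w$ has nominal margin $pw^2/2$. For $0<w\le x$, the stated sweep costs $x^2/2=\rho$ and earns $p(wx-w^2/2)$, which leaves regret $pw(x-w)$. Conversely, weak duality and (8) bound the regret by
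$$
\lambda\rho+\frac{pw^2}{2}\Big(\frac p\lambda-1\Big)^+-\frac{pw^2}{2}.
$$
At $\lambda=pw/x$ this equals $pw(x-w)$. For $w>x$ the adversary earns at most $p\rho$, which is less than the margin. The premium is at most $p\rho$, and sweeping $[1-x,1]$ to $1$ attains this value. ∎

*Corollary 5.* Here $\Gamma$ is the part of $\{R=V^*\}$ interior to $\Xi$, with $\alpha=-p$ and $\beta=p\nabla R$. So $d\Lambda=p\,g\,d\sigma/|\nabla R|$. By the coarea formula, $R$ has density
$$
g_R(V)=\int_{R=V}\frac{g\,d\sigma}{|\nabla R|}.
$$
This function is continuous at every level whose level set meets $\partial\Xi$ in dimension at most $n-2$.

For linear $R$, that condition holds at all levels strictly between the extremes of $R$. At those levels $g_R>0$ and $L(V)=p\|\nabla R\|_*$, so (A3) holds. For polynomial $R$, the condition holds at $V^*$ by regularity.

In both cases $H=p\,g_R(V^*)=\Lambda(\Gamma)$. With $\lambda=px$, the equation $M(\lambda)=H$ becomes the stated equation for $x$. Also $L=p\sup_{R>V^*}\|\nabla R\|_*$. For linear $R$ the solution is $x=\frac12\|\nabla R\|_*$. ∎

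*Proposition 6.* Local service is used first, and spare capacity then crosses at cost $\tau<p$. This gives (5). The kinks lie on the distinct hyperplanes $d_i=y_i^*$, where $s=\tau$, and $\sum_id_i=\sum_iy_i^*$, where $s=p-\tau$. They are simple away from their intersections and from $\partial\Xi$. Near $y^*$ we have $L(y)=p$, and the densities $g_i$ and $g_+$ are continuous and positive.

Put $H_0=\tau\operatorname{diag}(g_i)$ and $H_1=(p-\tau)g_+\mathbf 1\mathbf 1^\top$. Then (A3) holds with $H=H_0+H_1$, and
$$
M(\lambda)=\Big(\frac\tau\lambda-1\Big)^+H_0+\Big(\frac{p-\tau}\lambda-1\Big)^+H_1 .
$$

With a fixed fleet, these forms are restricted to $\mathbf 1^\top v=0$, where $H_1$ vanishes. So $\lambda^*=\tau/2$.

With a free fleet, the Cauchy–Schwarz inequality gives $\max_{v\neq0} v^\top H_1v/v^\top H_0v=b$. Since $p-\tau\ge\tau$, the largest eigenvalue of $H^{-1}M(\lambda)$ is
$$
\max\Big\{0,\ \ \theta\Big(\frac{p-\tau}\lambda-1\Big),\ \ \theta\Big(\frac{p-\tau}\lambda-1\Big)+(1-\theta)\Big(\frac\tau\lambda-1\Big)\Big\}.
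$$
The last two expressions decrease in $\lambda$. So $\lambda^*$ is the larger of the two values of $\lambda$ at which they equal one. Dividing by $L=p$ gives the formula. ∎
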